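# How Many Replicates Does Inverse Model Selection Need? Exact Minimax Rates for Analytic Curves and Bounded Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee and Bhattacharya (2020) choose among $K$ inverse regression models by multiple testing, using $m$ replicate responses at each of $n$ sites. Their procedure finds the model nearest to the truth in the forward Kullback-Leibler sense. We determine how well any procedure can find the model that is best in the inverse sense, meaning that it has the smallest limiting squared error in reconstructing the covariate.

We assume independent and identically distributed sites and bounded responses, and allow arbitrary site effects. The competing models are any fixed list of distinct analytic inverse curves whose loss differences have a Chebyshev coefficient envelope $b_j$ decaying regularly at a geometric rate $1/\rho$. For all $n$ and $m$, the minimax regret then has exact order
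$$n^{-1/2}+b_{D+1},\qquad D=\max\Big\{j\le m:\ n\tbinom{2m}{m+j}\ge\tbinom{2m}{m}\Big\}.$$
At tolerances of smaller order, the minimax sum of the false discovery and false non-discovery rates tends to $1/K$, the value obtained by rejecting every model.

We locate the number of replicates needed for regret $O(n^{-1/2})$ to within an additive constant. It is asymptotic to $\kappa(\rho)\log n$, where $\kappa$ is explicit and changes form at $\rho=2$. For Poisson responses with means in a compact subinterval of $(0,\infty)$, we prove that the order $\log n$ is again necessary and sufficient.

**Keywords:** *Binomial mixture; Chebyshev expansion; False discovery rate; Forward and inverse regression; Minimax lower bound; Model selection.*

## 1 Introduction

An inverse regression model describes how a response depends on a covariate, but it is used to recover the covariate from the response. In palaeoclimate reconstruction, for example, species counts are modelled given climate, and the quantity wanted is the climate. Such models can be ranked by how well they describe the responses or by how well they recover the covariate. When all of them are misspecified, the two rankings need not agree.

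Chatterjee and Bhattacharya (2020), henceforth CB, turned the inverse reference distributions of Bhattacharya (2013) into a multiple testing procedure for model selection. They show that, as $n\to\infty$ and then $m\to\infty$, it selects the model with the least Kullback-Leibler (KL) divergence rate, with vanishing error rates. As they observe in their Section 3.1, this is a forward criterion. The inverse performance of model $k$ enters through the limit $a_k$ of its reconstruction discrepancy. In their Section 8 they doubt that the ingredients of $a_k$ can be estimated reliably without accurate assumptions on the truth, and they replace $a_k$ by zero.

We ask whether their theory can be improved so as to select the model with the smallest $a_k$, and how many replicates this takes. Since $a_k$ is the average of a nonlinear function of the unobserved site mean, the question belongs to the theory of functionals of a mixing distribution.

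Substituting sample means generally leaves a bias of order $1/m$ (Hahn and Newey, 2004). Beyhum et al. (2026) make the bias exponentially small in $m$ under regularity conditions. The link between analyticity and exponential accuracy also appears in Nacu and Peres (2005). Unbiased estimation of polynomial approximations, paired with moment-matching lower bounds, goes back to Lepski et al. (1999) and Cai and Low (2011). Polyanskiy and Wu (2019) show that the minimax risk for a linear functional is comparable to a modulus of continuity, which must then be evaluated in each problem.

For binomial mixtures, Tian et al. (2017) and Vinayak et al. (2019) obtain minimax rates in Wasserstein distance. Lee and Kennedy (2026) treat Hölder mixing densities, using the singular values of the binomial kernel. Closest to our problem is Lin et al. (2026), who build on work of Zhang and Amini. They find exact rates for piecewise polynomial functionals under margin conditions, and for a decision between two models based on a threshold functional.

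In those problems the approximation error is a power of the polynomial degree, so it is enough to know the usable degree up to a constant factor. The usual inverse regression curves are analytic, and their approximation error is geometric. An exact rate then requires the usable degree up to an *additive* constant. To our knowledge, neither this rate nor the constant in the replication threshold was known.

In this article we obtain both, for bounded responses and under the conditions (A1) and (A2) below. The lower bound holds for each fixed list of models, and its two indistinguishable truths have the same forward law. The main new ingredient is in the upper bound. We divide the target function by a quadratic, truncate its Chebyshev series, and multiply back. This removes a power of $m$ from the variance bound, so that it matches the lower bound up to a constant.

Section 2 separates the two notions of a best model, and Section 3 formulates the testing problem. Section 4 collects background. The lower bound is constructed in Section 5 and the optimal procedure in Section 6. Section 7 derives the minimax error rates and the replication threshold. Section 8 treats truths without site effects, Poisson responses and fitted parameters. Section 9 concludes.

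## 2 Forward and inverse notions of the best model

### 2.1 The true model

Let $\mathcal X$ be a nondegenerate compact interval. Site $i$ has a covariate $x_i\in\mathcal X$ and an unobserved response distribution on a known interval $[A,B]$, with mean $\mu_i$. The $n$ sites are independent and identically distributed. Given its site, $\mathbf y_i=(y_{i1},\ldots,y_{im})$ is an independent sample from that response distribution. We observe $(x_i,\mathbf y_i)$ for $i\le n$.

A *true model* $P$ is any law for a site. Thus $\mu_i$ may depend on unrecorded features as well as on $x_i$. The *forward law* of $P$ is the law of $(x_1,y_{11})$. Except in Sections 2.3, 8.2 and 8.3, we rescale $[A,B]$ to $[-1,1]$.

### 2.2 The competing models

Model $k\in\{1,\ldots,K\}$, where $K\ge2$, has a one-to-one mean function with inverse $g_k$. With unlimited replicates it reconstructs $x_i$ as $g_k(\mu_i)$, which is the point $x^*_{ik}$ of CB. Put
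$$L_k(x,\mu)=\{x-g_k(\mu)\}^2,\qquad a_k(P)=E_PL_k(x_1,\mu_1),\qquad \Delta_k(P)=a_k(P)-\min_la_l(P).$$
Up to a constant factor, $a_k$ is the limit of the squared discrepancy in Section 5.3 of CB. We call $\Delta_k$ the *regret* of model $k$. The *best inverse model* $\tilde k(P)$ is the smallest index with zero regret.

If the competing models treat observations as independent, their KL rates are expectations under the forward law. When the log likelihood ratios have bounded variance, sample averages estimate the differences of these rates to order $n^{-1/2}$ with $m=1$. The $a_k$, however, are not determined by the forward law.

Let $T_j(\cos\varphi)=\cos j\varphi$ be the Chebyshev polynomials, and write $[f]_j=\frac2\pi\int_0^\pi f(\cos\varphi)\cos j\varphi\,d\varphi$. Define
$$b_j=\sup_{i\ge j}\ \max_{k,l}\ \max_{x\in\mathcal X}\big|[L_k(x,\cdot)-L_l(x,\cdot)]_i\big|.$$
We use two conditions.

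**(A1)** The known functions $g_k:[-1,1]\to\mathcal X$ are continuous, and $g_1(\mu_0),\ldots,g_K(\mu_0)$ are distinct for some $\mu_0$.

**(A2)** $b_j\asymp\gamma_j$ for a positive sequence with $\gamma_{j+1}/\gamma_j\to1/\rho$, where $1<\rho<\infty$.

Throughout, $c$, $C$ and the constants in $\asymp$ are positive. They may depend on the competing models, but not on $n$, $m$ or $P$.

### 2.3 Examples

Let $0<A<B$. The Poisson log-linear and geometric logit-linear models of CB both have inverse curves of the form $g_k(\mu)=(\log\mu-\alpha_k)/\beta_k$. Distinct such curves satisfy (A1) when $\mathcal X$ contains their ranges. Put
$$\rho=\frac{\sqrt B+\sqrt A}{\sqrt B-\sqrt A},\qquad F(z)=\log(1+z/\rho).$$
For $\mu=\frac{A+B}2+\frac{B-A}2\cos\varphi$ we have $\log\mu=\text{constant}+F(e^{i\varphi})+F(e^{-i\varphi})$.

The coefficient of $z^j$ has modulus $\rho^{-j}/j$ in $F$, and $2\rho^{-j}j^{-1}\sum_{1\le i<j}i^{-1}$ in $F^2$. The $j$-th Fourier coefficient of $F(e^{i\varphi})F(e^{-i\varphi})$ is $O(\rho^{-j}/j)$. Hence
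$$|[\log\mu]_j|=\frac{2\rho^{-j}}j,\qquad |[\log^2\mu]_j|\sim\frac{4\rho^{-j}\log j}j.\tag{2.1}$$
Now $L_k-L_l=(g_k-g_l)(g_k+g_l-2x)$. So (A2) holds with $\gamma_j=\rho^{-j}\log(j+2)/(j+1)$ if the $|\beta_k|$ are not all equal, and with $\gamma_j=\rho^{-j}/(j+1)$ otherwise.

## 3 A multiple testing formulation for the best inverse model

### 3.1 Hypotheses and error measures

For each $k$, consider the null hypothesis $H_{0k}:\tilde k(P)=k$. Exactly one is true. A procedure, possibly randomized, returns $d_1,\ldots,d_K\in\{0,1\}$, where $d_k=1$ rejects $H_{0k}$. For a tolerance $\varepsilon>0$, define
$$FDR=E_P\frac{d_{\tilde k(P)}}{\sum_kd_k\vee1},\qquad FNR_\varepsilon=E_P\frac{\sum_k(1-d_k)\mathbf 1\{\Delta_k(P)>\varepsilon\}}{\sum_k(1-d_k)\vee1}.$$
These are the usual rates, except that retaining a model within $\varepsilon$ of the best is not counted as an error. We study
$$\mathcal E_{nm}(\varepsilon)=\inf_{\mathbf d}\sup_P\,(FDR+FNR_\varepsilon),\qquad \mathcal R_{nm}=\inf_{\hat k}\sup_PE_P\Delta_{\hat k}(P),$$
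where $\hat k$ ranges over rules that select a single model.

Rejecting every hypothesis gives $FDR=1/K$ and $FNR_\varepsilon=0$. The same pair of values appears in Section 7.2 of CB. A procedure is informative only if its total error is below $1/K$.

### 3.2 The effective degree

Let
$$\lambda_{mj}=\binom{2m}{m+j}\Big/\binom{2m}{m}=\frac{(m!)^2}{(m+j)!\,(m-j)!}\quad(0\le j\le m),\qquad\lambda_{mj}=0\quad(j>m).$$
This is nonincreasing in $j$ and nondecreasing in $m$. Define
$$D=D(n,m)=\max\{j:n\lambda_{mj}\ge1\},\qquad r_{nm}=n^{-1/2}+b_{D+1}.$$

## 4 A brief overview of Chebyshev expansions and the binomial kernel

Every complex number can be written as $w=\cosh(\tau+i\varphi)$ with $\tau=\tau(w)\ge0$. Then $|w|\le\cosh\tau$ and $|T_j(w)|\le e^{j\tau}$. If $f$ is analytic and bounded by $M$ in the ellipse $\{\tau<\sigma\}$, then $|[f]_j|\le2Me^{-j\sigma}$ (Trefethen, 2013, Theorem 8.1). We write $S_\ell f=[f]_0/2+\sum_{j=1}^\ell[f]_jT_j$.

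Let $\nu$ be the arcsine law on $[-1,1]$, so that $\int fT_j\,d\nu=[f]_j/2$. The next lemma is a case of the known diagonalization of the beta-binomial kernel; see Diaconis et al. (2008), and Derriennic (1981) for the uniform prior.

**Lemma 1.** *Let $\mu\sim\nu$. Given $\mu$, let $y_1,\ldots,y_m\in\{-1,1\}$ be independent with mean $\mu$. Then for $j\ge1$,*
$$E\big\{E(T_j(\mu)\mid\mathbf y)^2\big\}=\lambda_{mj}/2.$$

*Proof.* Let $q=(1+\mu)/2$, and let $S$ count the responses equal to $1$. Since $q$ is Beta$(\frac12,\frac12)$,
$$E(q^j\mid\mathbf y)=\prod_{i=1}^j\frac{S+i-1/2}{m+i}.$$
So the self-adjoint operator $f\mapsto E\{E(f(\mu)\mid\mathbf y)\mid\mu\}$ on $L^2(\nu)$ sends $q^j$ to a polynomial of degree at most $j$. The coefficient of $q^j$ in this polynomial is $\prod_{i=1}^j\frac{m-i+1}{m+i}=\lambda_{mj}$. Hence the orthogonal polynomial $T_j$ is an eigenfunction with eigenvalue $\lambda_{mj}$. Finally, $\int T_j^2\,d\nu=1/2$. ∎

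For $t\in[0,1]$, put
$$I(t)=(1+t)\log(1+t)+(1-t)\log(1-t)=2\int_0^t\operatorname{artanh}s\,ds.$$
Both $I(t)$ and $I(t)/t$ increase strictly from $0$ to $\log4$.

**Lemma 2.** *For $m\ge1$ and $0\le j\le m$,*
$$e^{-mI(j/m)}\le\lambda_{mj}\le2\sqrt m\,e^{-mI(j/m)},\tag{4.1}$$
$$\int_{-1}^1(1+t)^{m+j}(1-t)^{m-j}\,dt\le\sqrt{\pi/m}\;\lambda_{mj}^{-1}.\tag{4.2}$$

*Proof.* By convexity of the integrand below,
$$\log\frac1{\lambda_{mj}}=\sum_{i=1}^j\log\frac{m+i}{m-i+1}\le\sum_{i=1}^j\log\frac{m+i-\frac12}{m-i+\frac12}\le\int_0^j\log\frac{m+s}{m-s}\,ds=mI(j/m).$$
The other half of (4.1) follows from the entropy bound $\binom{2m}{m+j}\le4^me^{-mI(j/m)}$ and from $\binom{2m}m\ge4^m/(2\sqrt m)$. The beta integral in (4.2) equals $\lambda_{mj}^{-1}\int_{-1}^1(1-t^2)^m\,dt$, and $1-t^2\le e^{-t^2}$. ∎

## 5 Indistinguishable true models with different best inverse models

**Theorem 3.** *Assume (A1) and $b_2>0$. There is $c_1>0$ such that, for all $n,m\ge1$ and $h\in(0,1]$, there exist true models $P_+$ and $P_-$ with the following properties.*

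*(i) They have the same forward law.*

*(ii) The laws of the whole data set are within $h$ in total variation.*

*(iii) $\Delta_k(P_+)+\Delta_k(P_-)\ge c_1h\,r_{nm}$ for every $k$.*

*Proof.* We use responses in $\{-1,1\}$, so a true model is specified by a law $\Pi$ of $(x,\mu)$.

*Choice of degree and amplitude.* For $j\ge2$, $x_0\in\mathcal X$ and a pair $k,l$, write $e=|[L_k(x_0,\cdot)-L_l(x_0,\cdot)]_j|$. We can choose these, together with an amplitude $h'$, in either of two ways:

- $j\ge\max(2,D+1)$, $e\ge b_{\max(2,D+1)}/2$ and $h'=h$;
- $j\ge2$, $e\ge b_2/2$ and $h'=h/\sqrt n$.

Take the choice with the larger value of $h'e$. Then
$$h'e\ge c\,h\,r_{nm},\qquad nh'^2\lambda_{mj}\le h^2.\tag{5.1}$$

*A tie for the best model.* Let $z_i=(g_i(\mu_0),\mu_0)$ for $i\le K$. Fix $w\in(0,1)$ such that
$$w\operatorname{diam}(\mathcal X)^2<(1-w)\min_{i\ne i'}\{g_i(\mu_0)-g_{i'}(\mu_0)\}^2.$$
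For $s\in[0,1]$, set
$$\Pi_s=w\,\delta_{x_0}\otimes\nu+(1-w)\{s\delta_{z_k}+(1-s)\delta_{z_l}\}.$$
Model $k$ is the unique best at $s=1$, and model $l$ is the unique best at $s=0$.

The closed sets $\Lambda_i=\{s:\Delta_i(\Pi_s)=0\}$ cover $[0,1]$. By connectedness, $k$ and $l$ are joined by a chain of at most $K$ indices whose consecutive sets intersect. Put $e_i=[L_i(x_0,\cdot)]_j$. Some consecutive pair $i,i'$ in the chain has $|e_i-e_{i'}|\ge e/K$. Fix $s\in\Lambda_i\cap\Lambda_{i'}$.

*The perturbation.* Obtain $\Pi_\pm$ from $\Pi_s$ by replacing $\nu$ with the probability measure $(1\pm h'T_j)\nu$. Let $P_\pm$ be the corresponding true models. The law of one response is affine in $\mu$, and $T_j$ is orthogonal to affine functions. This proves (i).

For every model $k'$ we have $a_{k'}(P_\pm)=a_{k'}(\Pi_s)\pm wh'e_{k'}/2$. Let $a_*$ be the least of the $a_{k'}(\Pi_s)$. Both $i$ and $i'$ attain it, so
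$$\min_{k'}a_{k'}(P_+)+\min_{k'}a_{k'}(P_-)\le2a_*-wh'|e_i-e_{i'}|/2.$$
On the other hand, $a_{k'}(P_+)+a_{k'}(P_-)\ge2a_*$ for every $k'$. Subtracting and using (5.1) gives (iii).

For (ii), reveal the mixture component of each site, which can only increase total variation. By Lemma 1, the $\chi^2$-divergence of one site under $\Pi_\pm$ from one site under $\Pi_s$ is then $wh'^2\lambda_{mj}/2$. By (5.1), the divergence for $n$ sites is at most $e^{h^2/2}-1\le h^2$. So each of the two data laws is within $h/2$ of the data law under $\Pi_s$. ∎

**Remark 4.** If $b_{m+1}>0$, we may take $j>m$ and $h'=1$ in this construction. The two data laws then coincide for every $n$, while no model is best under both truths. So no procedure is consistent for the best inverse model with $m$ fixed. In contrast, Theorem 1 of CB identifies the best forward model for every fixed $m$.

## 6 A procedure that attains the lower bound

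### 6.1 Second moments of unbiased polynomial estimators

Let $y_1,\ldots,y_m$ be independent and identically distributed on $[-1,1]$, with mean $u$. For a real polynomial $p$ of degree at most $m$, form $U_mp$ by replacing each power $u^j$ with the average of $y_{i_1}\cdots y_{i_j}$ over all sets of $j$ distinct indices. Then $E\,U_mp=p(u)$.

Let $Z$ be a complex random variable with density $\frac{m+1}\pi(1+|z|^2)^{-m-2}$, and put
$$W=u+\sqrt{1-u^2}\,Z.$$
The first inequality below combines the decomposition of Hoeffding (1948) with the classical integral formula for the Bombieri norm.

**Lemma 5.** *For $s\ge0$ and $0\le j\le m$,*
$$E(U_mp)^2\le E|p(W)|^2,\tag{6.1}$$
$$\Pr\{\tau(W)>s\}\le(\cosh s)^{-2m-2},\tag{6.2}$$
$$E(U_mT_j)^2\le(1+4j)/\lambda_{mj}.\tag{6.3}$$

*Proof.* The statistic $U_mp$ is the only symmetric multi-affine function that agrees with $p$ on the diagonal. So it can equally be formed from the Taylor expansion of $p$ at $u$, using products of the $y_i-u$. Products over different index sets are orthogonal, and $\operatorname{Var}y_1\le1-u^2$. Hence
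$$E(U_mp)^2\le\sum_{j=0}^m\Big\{\frac{p^{(j)}(u)}{j!}\Big\}^2(1-u^2)^j\binom mj^{-1}.$$
The right side equals $E|p(W)|^2$, because $Z$ is rotation invariant and $E|Z|^{2j}=\binom mj^{-1}$.

If $|u|=1$, then $\tau(W)=0$. Otherwise write $W=\cosh(\tau+i\varphi)$, $\xi=\cosh\tau$ and $v=\xi^{-1}\cos\varphi$. Expanding $|W-u|^2$ gives
$$1+|Z|^2=\xi^2\Big\{1+\frac{(v-u)^2}{1-u^2}\Big\}.\tag{6.4}$$
Thus $\xi^2\le1+|Z|^2$. Since $\Pr(1+|Z|^2>a)=a^{-m-1}$ for $a\ge1$, we obtain (6.2).

By (6.1), (6.2) and the substitution $t=\tanh s$,
$$E(U_mT_j)^2\le Ee^{2j\tau(W)}\le1+2j\int_0^1(1+t)^{m+j}(1-t)^{m-j}\,dt.$$
Now (4.2) gives (6.3). ∎

The polynomial factor in (6.3) is too large for an exact rate. The next lemma removes it by inserting a quadratic that vanishes at the two real vertices of the ellipse $\tanh\tau=t_*$.

**Lemma 6.** *Let $\tau_0>0$, $m\ge4$ and $0\le\ell\le m-3$. Put $t_*=\ell/(m-2)$ and $\omega=1-t_*^2$. Then, with $C$ depending only on $\tau_0$,*
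$$E\Big[|1-\omega W^2|^2e^{2\ell\tau(W)}\mathbf 1\{\tau(W)\ge\tau_0\}\Big]\le C/\lambda_{m,\ell+3}.$$

*Proof.* We may assume $|u|<1$. Keep the notation of (6.4), and let $t=\tanh\tau$. The area element in these coordinates is $\xi^2(1-v^2)\,d\tau\,d\varphi$. So $(\tau,\varphi)$ has density $\frac{m+1}\pi\xi^{-2m-2}Q(v)$ on $(0,\infty)\times(-\pi,\pi)$, where
$$Q(v)=\frac{1-v^2}{1-u^2}\Big\{1+\frac{(v-u)^2}{1-u^2}\Big\}^{-m-2}.$$

We need three estimates. First, since $|v|\le1/\xi$, for $\tau\ge\tau_0$ we have
$$Q(v)\le\frac{1-v^2}{1-2uv+v^2}\le\frac{\xi+1}{\xi-1}\le C.\tag{6.5}$$

Second, use $1-v^2\le1-u^2+2|v-u|$ and substitute $v=u+s\sqrt{1-u^2}$. This gives
$$\int_{-\pi}^\pi Q(v)|\sin\varphi|\,d\varphi=2\xi\int_{-1/\xi}^{1/\xi}Q(v)\,dv\le2\xi\int_{\mathbb R}\frac{1+2|s|}{(1+s^2)^{m+2}}\,ds\le\frac{C\xi}{\sqrt m}.\tag{6.6}$$

Third, $1-\omega\xi^2=\xi^2(t_*^2-t^2)$, and $|W^2-\xi^2|=|\sinh(2\tau+i\varphi)\sin\varphi|\le2\xi^2|\sin\varphi|$. Therefore
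$$|1-\omega W^2|^2\le8\xi^4\{(t-t_*)^2+|\sin\varphi|\}.\tag{6.7}$$

Apply (6.5) to the first term of (6.7) and (6.6) to the second. Bound $\xi^4$ and $\xi^5$ by $\xi^6$, and use
$$dt=\xi^{-2}d\tau,\qquad\xi^{-2}=1-t^2,\qquad e^{2\tau}=\frac{1+t}{1-t}.$$
With $M=m-3$, the expectation is at most
$$Cm\int_{-1}^1\big\{(t-t_*)^2+m^{-1/2}\big\}(1+t)^{M+\ell}(1-t)^{M-\ell}\,dt.$$

After normalization, the weight is a beta density on $[-1,1]$. Its mean is $\ell/(M+1)=t_*$, and its variance is at most $1/(2M+3)$. By (4.2), the last display is at most
$$Cm\,(m^{-1}+m^{-1/2})\,m^{-1/2}/\lambda_{M\ell}\le C/\lambda_{M\ell}.$$
Finally,
$$\frac{\lambda_{M\ell}}{\lambda_{m,\ell+3}}=\frac{\prod_{i=-2}^{3}(m+\ell+i)}{\{m(m-1)(m-2)\}^2}\ge1.\qquad∎$$

### 6.2 Approximation with the optimal second moment

**Theorem 7.** *Let $\gamma_j>0$ satisfy $\gamma_{j+1}/\gamma_j\to1/\rho$, where $1<\rho<\infty$. Let $f$ be continuous, with $|[f]_j|\le\gamma_j$ for all $j\ge0$. For all $n,m\ge1$ there is a real polynomial $p$ of degree at most $m$ such that*
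$$\sup_{[-1,1]}|f-p|\le C\gamma_{D+1},\qquad E(U_mp)^2\le C(1+n\gamma_{D+1}^2)$$
*for every response distribution on $[-1,1]$. The constant depends only on $(\gamma_j)$.*

*Proof.* Put $\tau_0=\log\rho$. Since $I(t)/(2t)<\operatorname{artanh}t$ on $(0,1)$, we can fix $\delta>0$ so small that, with $t_1=\tanh(\tau_0+4\delta)$,
$$\frac{I(t_1)}{2t_1}\le\tau_0-2\delta,\qquad e^{3\delta}\le\cosh(\tau_0/2).\tag{6.8}$$
In particular $\delta<\tau_0/6$. The ratio condition gives, for $i\le j$,
$$c\,e^{-(\tau_0+\delta)(j-i)}\le\gamma_j/\gamma_i\le Ce^{-(\tau_0-\delta)(j-i)}.\tag{6.9}$$

*Case 1: $D\le t_1m$.* Take $p=S_Df$. The approximation bound follows from (6.9). For $j\le D$, (4.1) and (6.8) give $\lambda_{mj}^{-1/2}\le e^{(\tau_0-2\delta)j}$. By (6.3) and Minkowski's inequality,
$$\{E(U_mp)^2\}^{1/2}\le\sum_{j\ge0}\gamma_j\sqrt{1+4j}\,e^{(\tau_0-2\delta)j}\le C.$$

*Case 2: $D>t_1m$.* For bounded $m$, the choice $p=0$ works, because $\gamma_{D+1}$ is bounded below. So assume that $m$ is large enough to ensure
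$$\ell:=D-3\ge1,\qquad t_*:=\ell/(m-2)\ge\tanh(\tau_0+3\delta).$$
Put $\omega=1-t_*^2$, and define
$$G(w)=\frac{f(w)}{1-\omega w^2},\qquad p(w)=(1-\omega w^2)\,S_\ell G(w).\tag{6.10}$$
The degree of $p$ is at most $D-1$.

Since $\omega\le\cosh^{-2}(\tau_0+3\delta)$, the function $1/(1-\omega w^2)$ is analytic and uniformly bounded on $\{\tau\le\tau_0+2\delta\}$. Its $i$-th Chebyshev coefficient is therefore $O(e^{-(\tau_0+2\delta)i})$. Multiplying cosine series and using (6.9),
$$|[G]_j|\le C\sum_{i\in\mathbb Z}e^{-(\tau_0+2\delta)|i|}\gamma_{|j-i|}\le C\gamma_j.$$
As $|1-\omega w^2|\le1$ on $[-1,1]$, we get $\sup|f-p|\le C\sum_{j>\ell}\gamma_j\le C\gamma_{D+1}$.

For the second moment, use (6.1) and
$$|p(w)|\le C|1-\omega w^2|\sum_{j\le\ell}\gamma_je^{j\tau(w)}.$$
We bound this by (6.9) in three regions.

- If $\tau\le\tau_0/2$, then $|p|\le C$.
- If $\tau_0/2<\tau<\tau_0+2\delta$, then $|p|\le Ce^{3\delta m}$. By (6.2) and (6.8), this region contributes at most $C$ to $E|p(W)|^2$.
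- If $\tau\ge\tau_0+2\delta$, then $|p|\le C\gamma_\ell|1-\omega w^2|e^{\ell\tau}$. By Lemma 6, this region contributes at most $C\gamma_\ell^2/\lambda_{mD}\le Cn\gamma_{D+1}^2$. ∎

### 6.3 The procedure

Assume (A1) and (A2). The difference $L_k-L_1=(g_k^2-g_1^2)-2x(g_k-g_1)$ is affine in $x$. Evaluating it at the two ends of $\mathcal X$ shows that $g_k^2-g_1^2$ and $g_k-g_1$ both have Chebyshev coefficients $O(\gamma_j)$. Let $p_k$ and $\tilde p_k$ be their approximants from Theorem 7, and put
$$\hat a_k=\frac1n\sum_{i=1}^n\big\{U_mp_k(\mathbf y_i)-2x_i\,U_m\tilde p_k(\mathbf y_i)\big\}.$$
Applying Theorem 7 conditionally on each site bounds the bias by $C\gamma_{D+1}$ and the variance by $C(n^{-1}+\gamma_{D+1}^2)$. Hence
$$V=\max_k|\hat a_k-(a_k-a_1)|\quad\text{satisfies}\quad\sup_PE_PV^2\le Cr_{nm}^2.\tag{6.11}$$

To select one model, minimize $\hat a_k$. For multiple testing, reject $H_{0k}$ when $\hat a_k>\min_l\hat a_l+\varepsilon/2$.

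## 7 Minimax theory of the error measures

### 7.1 Regret, FDR and FNR

**Theorem 8.** *Assume (A1) and (A2). For all $n,m\ge1$ and $\varepsilon>0$,*
$$c\,r_{nm}\le\mathcal R_{nm}\le C\,r_{nm},$$
$$\frac1K\Big(1-\frac{C\varepsilon}{r_{nm}}\Big)\le\mathcal E_{nm}(\varepsilon)\le\min\Big\{\frac1K,\ \frac{Cr_{nm}^2}{\varepsilon^2}\Big\}.$$
*In particular, $\mathcal E_{nm}(\varepsilon)\to0$ if $\varepsilon/r_{nm}\to\infty$, and $\mathcal E_{nm}(\varepsilon)\to1/K$ if $\varepsilon/r_{nm}\to0$.*

*Proof.* The model selected in Section 6.3 has regret at most $2V$. If $V\le\varepsilon/4$, the test retains $\tilde k(P)$ and retains no model with regret above $\varepsilon$. The upper bounds follow from (6.11), Markov's inequality and the rule that rejects everything.

For the lower bounds, take $P_\pm$ from Theorem 3. For any $\hat k$, properties (ii) and (iii) give
$$E_+\Delta_{\hat k}(P_+)+E_-\Delta_{\hat k}(P_-)\ge(1-h)\,c_1h\,r_{nm}.$$
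The choice $h=1/2$ bounds $\mathcal R_{nm}$ from below.

Next take $h=2\varepsilon/(c_1r_{nm})$. We may assume $h\le1$, since the claim is otherwise trivial. Let $k_\pm=\tilde k(P_\pm)$. By (iii), $\Delta_{k_+}(P_-)\ge2\varepsilon$. Therefore
$$FDR(P_+)+FNR_\varepsilon(P_-)\ge\frac{P_+(d_{k_+}=1)+P_-(d_{k_+}=0)}K\ge\frac{1-h}K.$$
The same holds with the signs exchanged. Averaging the two inequalities completes the proof. ∎

The last step bounds the total error averaged over a two-point prior. So the lower bound also applies to Bayesian error rates under that prior.

The same arguments give a result on binomial mixtures that does not involve model selection.

**Corollary 9.** *Let $S_i\mid\mu_i\sim\mathrm{Binomial}(m,(1+\mu_i)/2)$ independently for $i\le n$, where the $\mu_i$ are a sample from an unknown law on $[-1,1]$. Let $f$ be continuous, with $\sup_{i\ge j}|[f]_i|\asymp\gamma_j$ and $(\gamma_j)$ as in (A2). For all $n,m\ge1$, the minimax root mean squared error for estimating $Ef(\mu_1)$ has exact order $n^{-1/2}+\gamma_{D+1}$.*

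*Proof.* Theorem 7 gives the upper bound. For the lower bound, use the laws $(1\pm h'T_j)\nu$, with $j$ and $h'$ chosen as in (5.1) for $e=|[f]_j|$ and $h=1/2$. Their data laws are within $1/2$ in total variation, and their targets differ by $h'e$. ∎

### 7.2 The number of replicates

Define
$$m^*(n)=\min\{m:b_{D(n,m)+1}\le n^{-1/2}\}.$$
For $\rho\ge2$ put $t_\rho=1$. For $1<\rho<2$, let $t_\rho\in(0,1)$ be the unique solution of $I(t)=2t\log\rho$. Set
$$\kappa(\rho)=\frac1{2t_\rho\log\rho}.$$
For $\alpha>0$, let $t(\alpha)=\max\{t\in[0,1]:\alpha I(t)\le1\}$.

**Theorem 10.** *Assume (A1) and (A2), and let $m=m_n$ depend on $n$.*

*(i) If $m/\log n\to\alpha\in(0,\infty)$, then $\mathcal R_{nm}=n^{-\min\{1/2,\ \alpha t(\alpha)\log\rho\}+o(1)}$.*

*(ii) $m^*(n)/\log n\to\kappa(\rho)$.*

*(iii) $\mathcal R_{nm}=O(n^{-1/2})$ if and only if $m^*(n)-m_n$ is bounded above.*

*Proof.* If $m/\log n\to\alpha$, then (4.1) gives $D/m\to t(\alpha)$. Hence
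$$b_{D+1}=n^{-\alpha t(\alpha)\log\rho+o(1)},\tag{7.1}$$
and Theorem 8 gives (i).

The function $\alpha t(\alpha)$ equals $\alpha$ for $\alpha\le1/\log4$. For larger $\alpha$ it equals $t/I(t)$, evaluated at $t=t(\alpha)$. It is therefore strictly increasing, and it equals $1/(2\log\rho)$ at $\alpha=\kappa(\rho)$. Since $D$ is nondecreasing in $m$, (7.1) gives (ii).

For (iii), let $j_n=\min\{j:b_{j+1}\le n^{-1/2}\}$. Then $m^*$ is the least $m$ with $n\lambda_{mj_n}\ge1$. Also $j_n\sim\log n/(2\log\rho)$, so $j_n/m^*\to t_\rho>0$. By Theorem 8, (A2) and (6.9), $\mathcal R_{nm}=O(n^{-1/2})$ holds exactly when $j_n-D(n,m)$ is bounded above. For $1\le j\le m$,
$$\frac{\lambda_{m-1,j-1}}{\lambda_{mj}}=\frac{(m+j)(m+j-1)}{m^2}\in[1,4],\qquad\frac{\lambda_{mj}}{\lambda_{m+1,j}}=1-\frac{j^2}{(m+1)^2}.\tag{7.2}$$

The first identity shows that $D(n,m-1)\ge D(n,m)-1$. So $m\ge m^*-s$ implies $D(n,m)\ge j_n-s$.

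Conversely, suppose $D(n,m)\ge j_n-s$ for a fixed integer $s\ge0$, with $n$ large. The first identity gives $n\lambda_{m+s,j_n}\ge4^{-s}$. If $m+s<m^*$, the second then gives
$$1>n\lambda_{m^*-1,j_n}\ge4^{-s}\{1-(j_n/m^*)^2\}^{-(m^*-1-m-s)}.$$
As $j_n/m^*$ stays away from zero, $m^*-m$ is bounded above. ∎

**Remark 11.** The two forms of $\kappa$ reflect different obstacles. For $\rho>2$, we have $1/\lambda_{j_nj_n}\le4^{j_n}\le n$ for large $n$, so $m^*=j_n$. It is enough to have as many replicates as the degree of the required polynomial. For $\rho<2$, that polynomial is too noisy to estimate when $m=j_n$, and the number of replicates must be larger by the factor $1/t_\rho$.

In Section 2.3, the change occurs at $B=9A$. For $B=100A$ we get $\kappa\approx6.4$, whereas $1/(2\log\rho)\approx2.5$. For $B=4A$ and unequal $|\beta_k|$, we have $\rho=3$ and
$$m^*(n)=\frac{\log n-2\log\log n+2\log\log\log n}{2\log3}+O(1).$$

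**Remark 12.** The regularity in (A2) is not needed to identify $\kappa$. Assume only (A1) and $\limsup_jb_j^{1/j}=1/\rho\in(0,1)$. Theorem 7 applies with $\gamma_j=C\rho_1^{-j}$ for every $\rho_1\in(1,\rho)$. Since $\kappa$ is continuous, $m\ge\alpha\log n$ with $\alpha>\kappa(\rho)$ gives regret $O(n^{-1/2})$.

Suppose instead that $m\le\alpha\log n$ with $\alpha<\kappa(\rho)$. Choose $\rho<\rho_2<\rho_3$ with $\alpha<\kappa(\rho_3)$. Infinitely many $j$ have $b_j\ge\rho_2^{-j}$. For these $j$ and $n=\lceil\rho_3^{2j}\rceil$, we eventually have $D<j$. Theorem 3 then shows that $\sqrt n\,\mathcal R_{nm}$ is unbounded.

## 8 Modifications of the setup

### 8.1 True models without site effects

In the basic setup of CB, replicates are independent given the covariate. This restriction does not improve the minimax rates.

**Theorem 13.** *Theorem 8 remains valid when the true models are restricted to those with responses in $\{-1,1\}$ and $\mu_i=\eta_0(x_i)$, where $\eta_0$ is an arbitrary continuous function and the covariate law is arbitrary.*

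*Proof.* Only the lower bounds need proof. Fix $n$, $m$ and $h$. Take $\Pi_\pm$ from Theorem 3, with best models $k_\pm$.

First mix $\Pi_\pm$ with a small mass at $z_{k_\pm}$, which makes $k_\pm$ the unique best model. Then replace $x$ by $(1-s)x+sx'$, where $x'$ is independent and uniform on $\mathcal X$. This makes the covariate law atomless. It does not increase total variation, because it applies the same randomization to both data sets. If the mass and $s>0$ are small enough, each $k_\pm$ remains uniquely best, and Theorem 3(ii) and (iii) hold up to arbitrarily small errors.

Now draw $N$ independent pairs from the modified $\Pi_\pm$, and use their empirical law as the true model. The $N$ covariates are distinct almost surely. So this law is carried by the graph of a continuous piecewise linear function $\eta_0:\mathcal X\to[-1,1]$.

As $N\to\infty$, the $a_k$ of this random truth converge almost surely to those of the modified $\Pi_\pm$. Averaged over the draw, its data law is within $n^2/N$ of theirs, since $n^2/N$ bounds the chance of sampling one atom twice. Apply the lower bound arguments of Theorem 8 to the two random truths. Then let $N\to\infty$ and let the modifications tend to zero. ∎

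### 8.2 Poisson responses

**Theorem 14.** *Let the responses be Poisson with site means $\mu_i\in[A,B]\subset(0,\infty)$, and let the law of $(x_i,\mu_i)$ be arbitrary. Assume (A1) and (A2) on $[A,B]$. There are $0<c<C$ such that the minimax regret is $O(n^{-1/2})$ when $m\ge C\log n$, and is at least $n^{-1/4}$ for large $n$ when $m\le c\log n$.*

*Proof.* The site total $S$ is Poisson$(m\mu)$, and the pairs $(x_i,S_i)$ are sufficient.

For the lower bound, generate $S$ as an independent Poisson$(mA)$ variable plus a Binomial$(N,\frac{\mu-A}{B-A})$ variable, where $N$ is Poisson$(m(B-A))$. Let $J=\lceil\log n/(5\log\rho)\rceil$. Use the construction of Theorem 3 with $h'=1$, $j\ge J$ and $e\ge b_J/2$.

Given $N<J$, the two laws of $(x,S)$ agree, because $T_j$ is orthogonal to polynomials of degree at most $N$. So the total variation between the data laws is at most
$$n\Pr(N\ge J)\le n\{3m(B-A)/J\}^J.$$
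This tends to zero if $m\le c\log n$ with $c$ small. The regret is then at least a constant times $b_J=n^{-1/5+o(1)}$.

For the upper bound, let $p$ be the degree $J'$ Chebyshev partial sum of one of the functions in Section 6.3. For some $\delta>0$, these partial sums are uniformly bounded on the complex discs of radius $\delta$ centred in $[A,B]$. Estimate $p(\mu)$ by replacing $\mu^i$ with $S(S-1)\cdots(S-i+1)/m^i$. By the Poisson-Charlier expansion and Cauchy's estimate, the second moment is
$$\sum_{i\le J'}\frac{p^{(i)}(\mu)^2}{i!}\Big(\frac\mu m\Big)^i\le C\sum_{i\le J'}\Big(\frac{J'B}{m\delta^2}\Big)^i.$$
For $J'=\lfloor m\delta^2/(2B)\rfloor$ this is bounded. The bias is $O(\gamma_{J'+1})$, which is $O(n^{-1/2})$ when $m\ge C\log n$ with $C$ large. ∎

### 8.3 Models with fitted parameters

So far the curves have been fixed. In CB they are evaluated at KL-minimizing parameters, which depend on the truth. We show that the exact rate persists for a standard pair of models.

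Let $0<A<B$, and consider the mean functions $\eta_1(x)=\exp(\alpha_1+\beta_1x)$ and $\eta_2(x)=\alpha_2+\beta_2x$. Define their parameters by
$$E[\{y-\eta_k(x)\}(1,x)]=0.$$
These are the population score equations of Poisson and Gaussian regression. Let $g_k=\eta_k^{-1}$.

Let $x$ be uniform on $[0,1]$. Let $\Gamma_1$ and $\Gamma_2$ be the laws of $(x,\mu)$ with $\mu=A(B/A)^x$ and $\mu=A+(B-A)x$, respectively. Fix $\delta_0>0$ no larger than half the smaller of their two covariances.

**Theorem 15.** *Consider the true models with $x$ uniform on $[0,1]$, responses in $[A,B]$ and $\operatorname{Cov}(x,y)\ge\delta_0$. For the two fitted models above, the conclusions of Theorem 8 hold with $b_j$ replaced by $\gamma_j=\rho^{-j}\log(j+2)/(j+1)$, where $\rho$ is as in Section 2.3.*

*Proof.* The pair $(Ey,Exy)$ ranges over a compact convex set. We have $\beta_2=12\operatorname{Cov}(x,y)$. Also $\beta_1$ is the exponential tilt of the uniform law that has mean $Exy/Ey>1/2$. So the parameters are Lipschitz functions of this pair, and both slopes are bounded away from zero.

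Each $a_k$ is a linear combination of the quantities $E\{x^if(\mu)\}$, with $i\le2$ and $f\in\{1,\mu,\mu^2,\log\mu,\log^2\mu\}$. The coefficients are bounded Lipschitz functions of $(Ey,Exy)$. Estimate that pair by sample means projected onto its range. Estimate the other quantities using Theorem 7 and (2.1). This gives (6.11), and hence the upper bounds.

For the lower bounds, use responses in $\{A,B\}$, let $\nu$ be the arcsine law on $[A,B]$, and put
$$\Pi_s=w\,\mathrm{Unif}[0,1]\otimes\nu+(1-w)\{s\Gamma_1+(1-s)\Gamma_2\}.$$
These laws belong to the class when $w\le1/2$. Under $\Gamma_1$ we have $a_1=0<a_2$, and under $\Gamma_2$ we have $a_2=0<a_1$. By continuity, there are fixed $w\in(0,1/2]$ and $s$ with $a_1=a_2$.

Replace $\nu$ by $(1\pm h'T_j)\nu$, where $j\ge2$. The forward law is unchanged, and so are both fitted curves. The two resulting values of $a_1-a_2$ are therefore opposite. By (2.1), their modulus is at least $ch'\gamma_j$ for all $j\ge j_0$, where $j_0\ge2$ is fixed.

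Take either $(j,h')=(\max(j_0,D+1),h)$ or $(j,h')=(j_0,h/\sqrt n)$, whichever gives the larger gap. The total variation bound follows from Lemma 1 as before. Thus the conclusions of Theorem 3 hold, and the proof of Theorem 8 applies. ∎

## 9 Summary and discussion

The theory of CB identifies the best forward model, and this requires no replication. We have determined how far its conclusions can be strengthened when the target is the best inverse model. For bounded responses and under (A1) and (A2), the minimax regret has exact order $n^{-1/2}+b_{D+1}$. At finer tolerances, no multiple testing procedure does asymptotically better, in the worst case, than rejecting every model. The parametric rate requires $m^*(n)-O(1)$ replicates, where $m^*(n)\sim\kappa(\rho)\log n$. With that many, the differences between the $a_k$ can be estimated at the parametric rate with no further assumptions on the truth.

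The lower bounds are worst-case statements. If there are no site effects and the true regression function has known smoothness, neighbouring sites can be pooled, and Theorem 13 does not apply. For Poisson responses we have found the order of the threshold but not its constant. Dependent sites, multivariate responses and the absolute-error discrepancy of CB are not covered.
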